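# Counting Costly Pulls: A Short Regret Proof for Bandits with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Min-Width algorithm of Gordon, Rolf, and Tambe assigns agents of known, unequal sensitivity to the arms of a stochastic bandit. Their main theorem bounds its regret by summing confidence widths over time, which costs a factor equal to the largest sensitivity divided by the smallest. We give a shorter proof that instead counts the pulls of an arm whose loss reaches a given level. A single comparison at the last such pull bounds this count, and the sensitivities cancel. Integrating the count gives the theorem for the same algorithm at the same confidence level. It also removes the sensitivity ratio and divides the additive term by the number of agents.

## 1 Introduction

In many allocation problems, the agent sent to an arm determines both how much reward is collected and how much is learned. Gordon, Rolf, and Tambe [2] model this with $A$ agents and $N$ arms, where an agent of sensitivity $s_a$ pulling an arm of mean $\mu_n$ receives a $\mathrm{Bern}(s_a\mu_n)$ reward. Their main result [2, Theorem 2] states that, for every $\delta\in(0,1)$, the regret $R_T$ of Min-Width over $T$ time steps satisfies

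$$
\mathbb P\left[R_T<A(N-1)+2\sqrt{2ANTL}\;\frac{\max_a s_a}{\min_a s_a}\right]>1-\delta, \tag{1}
$$

where

$$
L=\ln\frac{2N\,G(T,A)}{\delta},\qquad G(T,A)=\sum_{t=1}^T\binom{t+A-1}{A-1}. \tag{2}
$$

We prove the stronger statement

$$
\mathbb P\left[R_T\le N-1+2\sqrt{2A(N-1)TL}\right]>1-\delta. \tag{3}
$$

The key idea concerns any collection of pulls of one arm. If the least sensitive agent involved has sensitivity $s$, then each pull adds at least $s^2$ to the arm's effective sample size, so the confidence width carries a factor of at most $1/s$. That agent's own loss carries a factor $s$, and the two cancel.

After recalling the model (§3) and the algorithm (§4), we give the whole proof in §5. Its only outside ingredient is Hoeffding's inequality. In §6 we compare it with the original, which is the only earlier proof of (1) that we know.

## 2 Related Work

Gordon et al. [2] introduce the algorithm and its confidence bounds. Our Lemma 1 is their concentration step, a union bound over vectors of pull counts. We prove it directly in the standard reward-stack model described by Lattimore and Szepesvári [7]. Our contribution is the passage from concentration to regret.

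Auer et al. [1] bound the number of pulls of a suboptimal arm by comparing its upper confidence bound (UCB) with that of the best arm. The arguments closest to ours are those of Kveton et al. for matroid [4] and polymatroid [5] bandits. They compare each greedily chosen arm with optimal arms that were still available, count pulls against the resulting gaps, and split the regret at a gap threshold. We borrow these ideas. In their models, however, all observations of an arm are equally informative, whereas here an observation's quality depends on the agent. Russo and Van Roy [8] also bound a regret sum by first counting its terms above each threshold.

Lagrée et al. [6] study the same reward model under the name *position-based model*, with display positions in place of agents. Their UCB algorithm uses a different estimator, and its gap-dependent bound contains the inverse square of the smallest sensitivity. Yasuda et al. [9] remove that inverse-square factor in a variant where the learner sees which positions were examined. We assume no such additional feedback.

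## 3 Problem Statement

There are $A\le N$ agents with known sensitivities $1\ge s_1\ge\dots\ge s_A>0$ and $N$ arms with unknown means in $[0,1]$. For the analysis, we label the arms so that $\mu_1\ge\dots\ge\mu_N$. At each time $t=1,\dots,T$, a planner assigns the agents to distinct arms $f_t(1),\dots,f_t(A)$. If $f_t(a)=n$, the planner observes a fresh, independent reward $Y_{t,a,n}\sim\mathrm{Bern}(s_a\mu_n)$.

Assigning each agent $a$ to arm $a$ is optimal. Indeed, with $s_{A+1}=0$, the expected reward of an assignment $f$ is $\sum_{k=1}^A(s_k-s_{k+1})\sum_{a\le k}\mu_{f(a)}$, and $f(a)=a$ maximizes every inner sum. The cumulative regret is therefore

$$
R_T=\sum_{t=1}^T\sum_{a=1}^A s_a\bigl(\mu_a-\mu_{f_t(a)}\bigr).
$$

We call $s_a(\mu_a-\mu_n)$ the **loss** of a pull of arm $n$ by agent $a$. Thus $R_T$ is the total loss of $AT$ pulls. A loss is at most $1$ and may be negative.

## 4 Min-Width Algorithm

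### 4.1 Agent Allocation Strategy

At time $t$, the agents choose in the order $1,\dots,A$. Each takes an arm $n$ with the largest $\mathrm{UCB}_{t-1,n}$ among the arms not yet taken in that time step. Ties are broken arbitrarily.

### 4.2 Update Rule

Let $c_{t,a,n}$ count the pulls of arm $n$ by agent $a$ through time $t$, and let $V_{t,n}=\sum_a s_a^2c_{t,a,n}$. If $V_{t,n}=0$, then $\mathrm{UCB}_{t,n}=\infty$. Otherwise $\mathrm{UCB}_{t,n}=\hat\mu_{t,n}+\epsilon_{t,n}$, where

$$
\hat\mu_{t,n}=\frac1{V_{t,n}}\sum_{a=1}^A s_a\sum_{\tau\le t:\,f_\tau(a)=n}Y_{\tau,a,n},
\qquad
\epsilon_{t,n}=\sqrt{\frac{L}{2V_{t,n}}},
$$

and $L$ is given by (2).

## 5 Theoretical Results

Let $\mathcal E$ be the event that $|\hat\mu_{t,n}-\mu_n|\le\epsilon_{t,n}$ for all $n$ and all $t\le T$ with $V_{t,n}>0$. We first bound its probability using Hoeffding's inequality [3, Theorem 2]: if $W$ is a sum of independent mean-zero variables lying in intervals whose squared lengths sum to $v>0$, then $\mathbb P[|W|\ge u]\le2e^{-2u^2/v}$ for all $u>0$.

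**Lemma 1 (Concentration Bound).** $\mathbb P[\mathcal E]>1-\delta$.

*Proof.* Draw independent variables $Z_{i,a,n}\sim\mathrm{Bern}(s_a\mu_n)$ in advance, and let $Z_{i,a,n}$ be the reward of the $i$th pull of arm $n$ by agent $a$. Fix an arm $n$ and a vector $c$ of $A$ nonnegative integers with sum between $1$ and $T$. Since $\binom{t+A-1}{A-1}$ vectors have sum $t$, there are $N\,G(T,A)$ such pairs $(n,c)$. Put

$$
W=\sum_{a=1}^A\sum_{i=1}^{c_a}s_a(Z_{i,a,n}-s_a\mu_n),\qquad v=\sum_{a=1}^A s_a^2c_a .
$$

Hoeffding's inequality gives

$$
\mathbb P\left[|W|>\sqrt{Lv/2}\right]<2e^{-L}=\frac{\delta}{N\,G(T,A)}.
$$

The bound is strict because $W$ takes finitely many values, so we may take $u$ slightly above $\sqrt{Lv/2}$. By a union bound, with probability greater than $1-\delta$, every pair satisfies $|W|/v\le\sqrt{L/(2v)}$. This implies $\mathcal E$, because $c=(c_{t,a,n})_a$ gives $v=V_{t,n}$ and $W/v=\hat\mu_{t,n}-\mu_n$. ∎

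The rest of the argument is deterministic. The next lemma is its main step.

**Lemma 2 (Costly Pulls Bound).** *On $\mathcal E$, for every arm $n$ and every $x>0$, at most $1+2L/x^2$ pulls of arm $n$ have loss at least $x$.*

*Proof.* Suppose there are $m\ge2$ such pulls. Let $a$ be the largest index of an agent making one of them, and let $t$ be the time of the last of the $m$ pulls. An arm is pulled at most once per time step, so the other $m-1$ pulls precede time $t$. Each was made with sensitivity at least $s_a$, and so

$$
V_{t-1,n}\ge(m-1)s_a^2 .
$$

The agent who took arm $n$ at time $t$ has index at most $a$, so fewer than $a$ arms had been taken before its turn. Some arm $i\le a$ was therefore available to it. By $\mathcal E$ and the allocation rule,

$$
\mu_a\le\mu_i\le\mathrm{UCB}_{t-1,i}\le\mathrm{UCB}_{t-1,n}\le\mu_n+2\epsilon_{t-1,n}\le\mu_n+\frac1{s_a}\sqrt{\frac{2L}{m-1}} .
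$$

Since agent $a$ made one of the $m$ pulls, $x\le s_a(\mu_a-\mu_n)\le\sqrt{2L/(m-1)}$. Hence $m\le1+2L/x^2$. ∎

Finally, we integrate this count.

**Theorem 1 (Min-Width Regret Bound).** *For every $T\ge1$ and $\delta\in(0,1)$, Min-Width satisfies (3), and hence (1).*

*Proof.* Assume $\mathcal E$. For $x>0$, let $M(x)$ be the total number of pulls with loss at least $x$. There are $AT$ pulls in all, and no pull of arm $1$ has positive loss, so Lemma 2 gives

$$
M(x)\le N-1+\min\left\{AT,\ \frac{2(N-1)L}{x^2}\right\}.
$$

Each pull contributes the positive part of its loss to $\int_0^1M(x)\,dx$. Also, $\int_0^\infty\min\{p,q/x^2\}\,dx=2\sqrt{pq}$ for $p>0$ and $q\ge0$, as one sees by splitting at $x=\sqrt{q/p}$. Therefore

$$
R_T\le\int_0^1M(x)\,dx\le N-1+2\sqrt{2A(N-1)TL}.
$$

With Lemma 1, this proves (3). The right-hand side is strictly below the bound in (1), because $N-1<N$ and both $A$ and the sensitivity ratio are at least $1$. ∎

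## 6 Discussion

Our proof shares its concentration step with [2], except that we omit the Lagrange-multiplier derivation of the weights. That derivation motivates the estimator but is not needed to analyze it. From there, the original proof has four stages:

1. It separates out the first $N-1$ time steps.
2. It compares the weighted UCB sums of two whole assignments, which bounds the remaining regret by a sum of confidence widths.
3. It replaces the sensitivities in that sum by their extreme values.
4. It bounds the result with a separate summation lemma, proved by regrouping the pulls, comparing with an integral, and applying Jensen's inequality.

Lemma 2 and one elementary integral replace all four. No initial phase is needed, because the lemma evaluates a width only for an arm that has already been pulled. No sensitivity ratio arises, because the loss and the width are measured against the same agent. There is also a timing issue in the second stage of [2], which treats $f_t$ as maximizing the UCBs of time $t$ although the algorithm uses those of time $t-1$. Lemma 2 works with the latter, so it needs no correction for this.

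The same count also gives an instance-dependent bound. For an arm with $\mu_n<\mu_1$, let $\Delta_n$ be the smallest positive value of $s_a(\mu_a-\mu_n)$ over the agents. On $\mathcal E$, at most $1+2L/\max\{x,\Delta_n\}^2$ pulls of this arm have loss at least $x>0$. Integrating over $(0,1]$ and summing over arms yields

$$
R_T\le\sum_{n:\,\mu_n<\mu_1}\left(1+\frac{4L}{\Delta_n}\right).
$$

We leave the factor $G(T,A)$ inside $L$ unchanged, since it is part of the algorithm's definition.

## 7 Conclusion

The Min-Width regret theorem follows from Hoeffding's inequality and a count of each arm's costly pulls. The count does not involve the sensitivities, so neither does the resulting worst-case bound.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[2] L. Gordon, E. Rolf, and M. Tambe. Combining diverse information for coordinated action: Stochastic bandit algorithms for heterogeneous agents. In *ECAI*, 2024. arXiv:2408.03405.

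[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In *UAI*, 2014. arXiv:1403.5045.

[5] B. Kveton, Z. Wen, A. Ashkan, and M. Valko. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752, 2014.

[6] P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. In *NIPS*, 2016. arXiv:1606.02448.

[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[9] T. Yasuda, A. Nakamura, and D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.
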